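# Difficult in Every Order: Tight Lower Bounds for the Nemhauser–Ullmann Algorithm on Instances with Small Pareto Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a polynomial factor, how much larger the Pareto set of a knapsack sub-instance can be than that of the whole instance. Nikoleit, Anand, Naredla and Röglin showed that this ratio can be superpolynomial, so the Nemhauser–Ullmann algorithm is not output-polynomial when an adversary orders the items. For every large $n$, we construct an instance with $n$ items and at most $n^6$ Pareto points in which *every* proper sub-instance $J$ has at least $2^{|J|}/n^{11}$ Pareto points. On this instance the algorithm needs time and space $2^n/n^{O(1)}$ in each of the $n!$ item orders, although its output has polynomial size. Divide-and-conquer variants need $2^{n/2}/n^{O(1)}$ for every split. Both bounds are unconditional and tight up to polynomial factors.

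## 1 Introduction

Dynamic programs for bi-objective problems assemble the Pareto set of an instance from the Pareto sets of its parts. The standard example is the knapsack algorithm of Nemhauser and Ullmann (1969), which adds the items one at a time. It is efficient on random and smoothed inputs (Beier and Vöcking, 2004; Röglin, 2020), and one might hope that it is efficient whenever its output is small.

Nikoleit et al. (2026) showed that an intermediate Pareto set can exceed the final one by a factor of $n^{\Omega(\sqrt n)}$. They also report an exponential factor, proved in the thesis of Nikoleit (2025), and they list $O(2^n)$ as the known upper bound. This raises three questions. Can the upper bound be reached? Can the output then be polynomial? Can the algorithm escape by choosing a better order?

**Methodology.** We start from $n-O(\log n)$ nearly identical *core* items, all of whose subsets are Pareto-optimal. The other items supply exchanges that dominate all but polynomially many of the resulting packings. We tune these exchanges so that they only just succeed, and deleting any one item makes one of them fail. The construction is explicit, and no proof relies on computation.

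**Summary of Results.** The first two answers are yes, up to a polynomial factor, and the third is no. A single instance (Theorem 3.2) gives all three. Table 1 compares it with earlier bounds.

| | Largest intermediate set / final set | Item orders |
|---|---|---|
| Nikoleit et al. (2026) | $n^{\Omega(\sqrt n)}$ | one |
| Nikoleit (2025), see Section 2.2 | $2^{\Omega(n)}$ | one |
| Theorem 3.1 (output $O(n^3)$) | $\Omega(2^n/n^5)$ | one |
| **Theorem 3.2 (output at most $n^6$)** | $\mathbf{2^n/n^{O(1)}}$ | **all** |
| Upper bound | $2^n$ | all |

*Table 1: Bounds for the Nemhauser–Ullmann algorithm on $n$ items.*

**Why Not Reorder the Items?** For the instance of Nikoleit et al. (2026), reordering works. If its power-of-two items come first, their formula for the size of the Pareto set shows that the intermediate sets never shrink. Any order must, however, leave out one item until the last step. We therefore make the deletion of each single item blow up the Pareto set.

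## 2 Problem and Notation

### 2.1 Pareto Sets

An *instance* $I$ is a finite collection of items, each written as a pair (weight, profit) of positive numbers. A *packing* is a subset $S\subseteq I$. It has weight $w(S)$, profit $p(S)$ and *bonus* $p(S)-w(S)$. A packing $T$ *dominates* $S$ if $w(T)\le w(S)$ and $p(T)\ge p(S)$, with at least one inequality strict. Undominated packings are *Pareto-optimal*.

The Pareto set $P(I)$ consists of the pairs $(w(S),p(S))$ of the Pareto-optimal packings. Packings with equal values thus count once, as they do in the running time.

### 2.2 The Nemhauser–Ullmann Algorithm

Given an order of the items, the algorithm lists $P(I_1),\dots,P(I_n)$, where $I_r$ consists of the first $r$ items. Every point of $P(J\cup\{i\})$ lies in $P(J)$ or in its translate by the item $i$. Hence
$$|P(J\cup\{i\})|\le 2|P(J)|,\tag{1}$$
and the algorithm takes $\Theta(\sum_r|P(I_r)|)=O(2^n)$ steps.

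The closest earlier work is that of Nikoleit et al. (2026) and Nikoleit (2025, Corollaries 4.2.10 and 4.2.11). For the thesis we rely on the account in the former paper. We recall its base as roughly $1.037$, but have not re-checked that figure. Our base $2$ is the largest possible.

We take two ideas from Nikoleit et al. One is to dominate subsets of nearly identical items with the help of a ladder of powers of two. The other is to separate the values of those subsets by perturbations of the form $2^{-i}$. Lemma 5.1 uses the familiar fact that iterated sumsets fill intervals (Nathanson, 1972), in an explicit form that we prove.

### 2.3 Counters

We use the standard binary encoding of multiple copies of an item (Kellerer et al., 2004). A *counter* $\langle q\times(w,p)\rangle$ consists of items $(\mu_rw,\mu_rp)$, where the positive integers $\mu_r$ have subset sums exactly $0,1,\dots,q$. A packing can therefore hold any number of *units* $(w,p)$ between $0$ and $q$.

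A counter needs only $\lceil\log_2(q+1)\rceil$ items. It remains a counter if some $\mu_r\ge2$ is split into $1$ and $\mu_r-1$.

## 3 Constructions and Results

Fix $m\ge6$, and let $B=2^t$ be the smallest power of two with $B\ge3m^2$. For $i\in[m]$ and $K\subseteq[m]$, put
$$d_i=i+2^{i-m-1},\qquad d(K)=\sum_{i\in K}d_i.$$
The numbers $d(K)$ are smaller than $B$ and have pairwise distinct fractional parts. Given $A\ge B$, the *core* consists of the items
$$\Bigl(A+d_i,\ A+\frac{d_i}{2B}\Bigr),\qquad i\in[m].$$

A packing is *sorted* if its set of core items is $\{1,\dots,r\}$ for some $0\le r\le m$. An unsorted packing contains some core item $i+1$ but not $i$. Replacing $i+1$ by $i$ is a *core swap*. Since $1\le d_{i+1}-d_i<2$, a core swap saves at least $1$ in weight and loses less than $1/2$ in profit.

### 3.1 One Bad Order

Take the core with $A=2B$, followed by the ladder of items $(2^j,2^{j-1})$ for $0\le j\le t+1$. This instance has $n=m+t+2$ items.

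**Theorem 3.1.** *This instance has $O(n^3)$ Pareto points, while its first $m$ items have $2^m=\Omega(2^n/n^2)$.*

*Proof.* Both weight and profit order the subsets $K$ of the core lexicographically by $(|K|,d(K))$. So the core has $2^m=2^n/(4B)$ Pareto points.

Now let $S$ be an unsorted packing of the whole instance. If $S$ does not contain the entire ladder, make a core swap and raise the ladder's weight by $1$. The second step gains $1/2$ in profit, so the result dominates $S$.

If $S$ contains the entire ladder, replace the ladder, which has weight $4B-1$ and profit below $2B$, by a missing core item. This also dominates $S$. Only the $(m+1)\cdot4B$ sorted packings remain. ∎

### 3.2 Every Order

Deleting the smallest ladder item only makes the ladder twice as coarse, which does little harm. We therefore replace the ladder by a *filler* whose items all weigh at least $B$. The filler can still turn one unit of weight into profit, unless it is almost empty or almost full. Four *switches* deal with those two cases.

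**Filler.** Put
$$s=2t+1,\qquad X=sB,\qquad F=s^2B,\qquad R=2F.$$
The *fine* items have profit equal to weight. They are:

- one item of each weight $X+2^j$ and one of each weight $X+B-2^j$, for $0\le j<t$;
- two counters $\langle s^2\times(X,X)\rangle$;
- two counters $\langle s^2\times(X+B,X+B)\rangle$.

Their total weight is $\sigma=(t+2s^2)(2X+B)$. With $Q=64\sigma$, the *coarse* items form the two counters
$$\langle Q\times(R,R+\tfrac12)\rangle,\qquad \langle Q\times(R,R-\tfrac12)\rangle.$$
The filler consists of the fine and coarse items. Its total weight and total profit both equal $\ell=\sigma+2QR$. Put
$$u=\ell/8,\qquad D=\frac{u}{8R},\qquad A=10u.$$

**Blocks.** Let $k=\lfloor m/2\rfloor$. Take the core with this value of $A$, together with the counters
$$\underbrace{\langle(4m-1-k)\times(A,\ A+1)\rangle}_{\text{light units}},\qquad \underbrace{\langle 2m\times(A+m+1,\ A)\rangle}_{\text{heavy units}}.$$
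A *block* is a light unit, a core item or a heavy unit. There are $N=7m-1-k$ blocks. Put
$$j^*=4m-1,\qquad g=N-j^*+1=3m-k+1.$$

**Switches.** The last four items are as follows.

| Item | Weight | Bonus |
|---|---|---|
| $a$ | $gA-4u$ | $15D$ |
| $b_1$ and $b_2$ | $2mA-u-F/2$ each | $D$ each |
| $y$ | $6u$ | $-15D$ |

Since $t=2\log_2m+O(1)$ and $Q=O(m^2\log^3m)$, there are $10\log_2m+O(\log\log m)$ items outside the core. Given a large $n$, choose $m=n-\lceil10.25\log_2n\rceil$ and split coarse items until there are exactly $n$ items. Call this instance $\mathbb I$.

**Theorem 3.2.** *For all sufficiently large $n$, we have $|P(\mathbb I)|\le n^6$, and*
$$|P(J)|\ge\frac{2^{|J|}}{n^{11}}\qquad\text{for every }J\subsetneq\mathbb I.$$

The proof is in the Appendix. Clearing denominators turns all weights and profits into integers of $n+O(\log n)$ bits.

### 3.3 Consequences

**Corollary 3.3.** *On $\mathbb I$, the Nemhauser–Ullmann algorithm builds a list of at least $2^{n-1}/n^{11}$ points, however the item order is chosen. Any algorithm that splits $\mathbb I$ into two nonempty parts and lists both Pareto sets builds a list of at least $2^{n/2}/n^{11}$ points.*

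*Proof.* Apply Theorem 3.2 to the first $n-1$ items, and to the larger part, respectively. ∎

The corollary covers random and adaptive orders, and orders found with unlimited computing time. Its first bound matches the $O(2^n)$ upper bound up to a polynomial factor.

The second bound is tight in the same sense. Hespe et al. (2023) compute the $h$ undominated points in the sum of two planar Pareto sets of size at most $L$ in time $O(L\log L+Lh)$. Splitting into halves therefore solves every instance with polynomial output in time $2^{n/2}n^{O(1)}$.

For integer weights of total $W$, the Nemhauser–Ullmann algorithm also runs in time $O(nW)$. A small output and a good order do not improve the dependence on $W$ either.

**Theorem 3.4.** *Let $n$ be sufficiently large, let $m$ be as above, and let $r\in\{0,\dots,m\}$. There is an instance with $n$ items, integer weights of total $W=\Theta(2^rn^5\log^5n)$, and at most $n^6$ Pareto points, such that deleting any one item leaves at least $W/n^6$ Pareto points.*

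## 4 Conclusion and Limitations

The Pareto set of a knapsack instance can be polynomial while those of all its proper sub-instances are within a polynomial factor of the maximum. In the worst case, a polynomial output and the best item order together save the Nemhauser–Ullmann algorithm only a polynomial factor over exhaustive search.

**Limitations.**

- We have not optimized the exponents $6$ and $11$.
- The running-time bounds concern algorithms that list complete Pareto sets of sub-instances. They do not cover arbitrary algorithms, such as those that prune a list using items not yet processed.
- The instance depends on exact alignments. It is consistent with the known smoothed upper bounds.

## References

- R. Beier and B. Vöcking. Random knapsack in expected polynomial time. *Journal of Computer and System Sciences* 69, 2004.
- D. Hespe, P. Sanders, S. Storandt and C. Truschel. Pareto sums of Pareto sets. *ESA*, 2023.
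- H. Kellerer, U. Pferschy and D. Pisinger. *Knapsack Problems*. Springer, 2004.
- M. B. Nathanson. Sums of finite sets of integers. *American Mathematical Monthly* 79, 1972.
- G. L. Nemhauser and Z. Ullmann. Discrete dynamic programming and capital allocation. *Management Science* 15, 1969.
- H. Nikoleit. *Using LLMs to Construct Adversarial Instances in Combinatorial Optimization*. Master's thesis, University of Bonn, 2025.
- H. Nikoleit, A. Anand, A. M. Naredla and H. Röglin. The art of being difficult: Combining human and AI strengths to find adversarial instances for heuristics. arXiv:2601.16849, 2026.
- H. Röglin. Smoothed analysis of Pareto curves in multiobjective optimization. arXiv:2010.11064, 2020.

## 5 Appendix

Every item of $\mathbb I$ weighs at least $B$, and filler weights are integers. The parameters satisfy
$$F\ge9B,\qquad \sigma\ge4F=2R,\qquad D\ge2\sigma,\qquad u=8RD.$$
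The switches $b_1,b_2$ were chosen so that
$$w(b_1)+w(b_2)=j^*A+\ell-F.\tag{2}$$

Since $d([m])+2m(m+1)<3m^2\le B$ and $4m<B$, any $j$ blocks have
$$\text{weight }jA+e\ \text{ and profit }jA+e',\qquad\text{where }0\le e,e'<B.\tag{3}$$
Each light unit contributes $1$ to $e'$, heavy units contribute nothing, and the entire core contributes less than $1/2$.

### 5.1 The Filler

**Lemma 5.1.**

(a) *Every integer in $[F,\sigma-F]$ is the weight of a set of fine items.*

(b) *No set of filler items has weight strictly between $F-B$ and $F$.*

(c) *There are two disjoint sets of fine items, each of weight $F$.*

*Proof.* (a) Let $c$ and $v$ be integers with $s\le c\le2s^2$ and $0\le v\le cB$. We represent $cX+v$.

If $v\le cB/2$, write $v=qB+v'$ with $0\le v'<B$. Take $q\le c/2$ units $X+B$, and the at most $t<c/2$ items $X+2^j$ given by the binary digits of $v'$. Add units $X$ until there are $c$ summands.

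If $v>cB/2$, write $cB-v=qB+v'$ instead. Take $q$ units $X$ and the items $X+B-2^j$ given by the digits of $v'$, and fill up to $c$ summands with units $X+B$.

As $cB\ge X$, the intervals $[cX,c(X+B)]$ cover $[F,2s^2(X+B)]$. Moreover,
$$\sigma/2=2s^2X+s^2B+t(s+\tfrac12)B\le2s^2(X+B).$$
Taking complements gives the remaining weights up to $\sigma-F$.

(b) Coarse items weigh more than $F$. The weight of a set of fine items is a sum of $c$ numbers from $[X,X+B]$, for some $c$. If $c\ge s$, this sum is at least $F$. Otherwise it is at most $(s-1)(s+1)B=F-B$.

(c) Take $s$ units from the first counter with unit $X$, or $s$ units from the second. ∎

The best bonus of the filler is approximately the tent function
$$\tau(x)=\frac{\min(x,\ell-x)}{2R},\qquad 0\le x\le\ell.$$
It is $1/(2R)$-Lipschitz, so $x+\tau(x)$ is increasing. It also satisfies $\tau(\theta u)=4D\min(\theta,8-\theta)$.

**Lemma 5.2.**

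(a) *A set of filler items of weight $x$ has bonus at most $\tau(x)$.*

(b) *For every real $z\in[0,\ell-\sigma]$, some set of filler items has weight at most $z$ and profit at least $z+\tau(z)-\sigma$.*

(c) *If a set of filler items has weight $x$ with $F\le x<\ell-F$, then another one has weight $x+1$ and at least $1/2$ more profit.*

*Proof.* (a) Suppose the set has $q^+$ coarse units of bonus $1/2$ and $q^-$ of bonus $-1/2$. Its bonus is $(q^+-q^-)/2$. We have $q^+-q^-\le q^+\le x/R$ and $q^+-q^-\le Q-q^-\le(\ell-x)/R$.

(b) Take $q=\lfloor z/R\rfloor\le2Q$ coarse units, using those of positive bonus first. Their weight exceeds $z-R$, and their bonus is $\min(q,2Q-q)/2$. Since $q\ge(z-\sigma)/R$ and $2Q-q\ge(\ell-z-\sigma)/R$, the bonus is at least $\tau(z)-\sigma/(2R)$. Finally, $R+\sigma/(2R)\le\sigma$.

(c) Let the set have fine weight $\varphi$ and $q$ coarse units.

- If $F\le\varphi+1\le\sigma-F$, change the fine weight to $\varphi+1$.
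- If $\varphi+1<F$, then $q\ge1$ because $x\ge F$. Remove a coarse unit and change the fine weight to $\varphi+1+R$.
- If $\varphi\ge\sigma-F$, then $q<2Q$ because $x<\ell-F$. Add a coarse unit and change the fine weight to $\varphi+1-R$.

In each case the new fine weight lies in $[F,\sigma-F]$, so Lemma 5.1(a) provides it. The weight rises by $1$, and the bonus changes by at most $1/2$. ∎

### 5.2 Changing the Switches

Write $x(S)$ for the filler weight of a packing $S$ and $j(S)$ for its number of blocks. We say that $S$ has *level* $\theta\in\{0,8\}$ if $|x(S)-\theta u|\le F$.

Let $S$ have level $\theta$, and let $T_0$ be a packing without filler items. Let $\Delta a$, $\Delta b$, $\Delta y$ and $\Delta j$ be the changes, from $S$ to $T_0$, in the numbers of switches of each kind and in the number of blocks. Define the integers
$$\begin{aligned}
\theta'&=\theta-10\Delta j-(10g-4)\Delta a-(20m-1)\Delta b-6\Delta y,\\
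G&=4\min(\theta',8-\theta')+15\Delta a+\Delta b-15\Delta y.
\end{aligned}$$
Roughly, $T_0$ leaves room $\theta'u$ for the filler, and using this room well gains $GD$ in profit over $S$. A *completion* of $T_0$ is a packing obtained from it by adding filler items.

**Lemma 5.3.**

(a) *If $1\le\theta'\le7$ and $G\ge1$, then some completion of $T_0$ dominates $S$.*

(b) *If the filler part of $S$ has bonus $0$ and some completion of $T_0$ dominates $S$, then $0\le\theta'\le8$ and $G\ge0$.*

*Proof.* Put $z=w(S)-w(T_0)$. The difference $z-\theta'u$ is the sum of $x(S)-\theta u$, of $\Delta b\cdot F/2$, and of a difference of two terms $e$ from (3). Hence
$$|z-\theta'u|\le3F.$$
Let $\beta$ be the bonus of the filler part of $S$. For a completion $T=T_0\cup Z$, (3) gives
$$p(T)-p(S)=p(Z)-z+D(15\Delta a+\Delta b-15\Delta y)-\beta+\eta,\qquad|\eta|<2B.\tag{4}$$

(a) Since $u\ge\sigma+3F$, we have $z\in[0,\ell-\sigma]$. Choose $Z$ by Lemma 5.2(b), so that $w(T)\le w(S)$. We have $\tau(z)\ge\tau(\theta'u)-3/4$, and $\beta\le1/4$ by Lemma 5.2(a). Therefore
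$$p(T)-p(S)\ge GD-\sigma-2B-1>0.$$

(b) Domination gives $0\le w(Z)\le z$, so $\theta'\ge0$. If $\theta'\ge9$, then $p(Z)\le\ell\le z-u+3F$. The right-hand side of (4) is then at most $-u+3F+32D+2B<0$, a contradiction. So $\theta'\le8$.

Next, $p(Z)-z\le\tau(\theta'u)+1$. For $z\le\ell$ this follows from $p(Z)\le z+\tau(z)$, and for $z>\ell$ the left-hand side is negative. Now (4) gives $0\le GD+2B+1$. As $D>2B+1$ and $G$ is an integer, $G\ge0$. ∎

### 5.3 The Whole Instance

**Lemma 5.4.** $|P(\mathbb I)|\le12(N+1)(\ell+1)=O(m^5\log^5m)$.

*Proof.* A light unit dominates each core item, and each core item dominates a heavy unit. A Pareto-optimal packing therefore takes all light units before any other block, and all core items before any heavy unit.

We show that it is also sorted. Its weight is then determined by its number of blocks, its filler weight and one of $12$ choices of switches. The bound follows, since $\ell=\Theta(m^4\log^5m)$.

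Suppose that $S$ is Pareto-optimal and unsorted. It contains some but not all core items, so it has all light units and no heavy unit. If $F\le x(S)<\ell-F$, a core swap followed by Lemma 5.2(c) dominates $S$. So $S$ has level $0$ or $8$.

In each of the following cases, Lemma 5.3(a) shows that $S$ is dominated.

| Level | Condition | Switch change | $\Delta j$ | $\theta'$ | $G$ |
|---|---|---|---|---|---|
| 0 | $y\notin S$ | add $y$ | $-1$ | 4 | 1 |
| 0 | $y\in S$ | remove $y$ | $0$ | 6 | 23 |
| 8 | $j(S)<j^*$, $a\notin S$ | add $a$ | $-(g-1)$ | 2 | 23 |
| 8 | $j(S)<j^*$, $a\in S$ | remove $a$ | $g$ | 4 | 1 |
| 8 | $j(S)\ge j^*$, some $b_i\in S$ | remove $b_i$ | $2m$ | 7 | 3 |

In every row the new number of blocks lies in $[0,N]$. The first and third rows use $j(S)\ge4m-k\ge g-1$. The fourth uses $j^*-1+g=N$. In the fifth, the $2m$ heavy units are available.

In the remaining case, $x(S)\ge\ell-F$, $j(S)\ge j^*$ and $b_1,b_2\notin S$. Remove all filler items and $j^*$ blocks, and add $b_1$ and $b_2$. By (2) and (3), the weight does not increase. The removed profit is less than $\ell+j^*A+B$, and the added profit is $j^*A+\ell-F+2D$. Since $2D>F+B$, the result dominates $S$. ∎

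### 5.4 Deleting an Item

Let $Z$ be obtained from the whole filler by omitting any set of fine items of weight $F$. It has weight $\ell-F$ and bonus $0$. We define three types of *witnesses*. Each contains all light units, no heavy unit, and a set $K$ of core items.

| Type | Switches | Filler | Size of $K$ | Blocks | Level |
|---|---|---|---|---|---|
| 1 | $a$ | $Z$ | $k$ | $j^*$ | 8 |
| 2 | $a$ | $Z$ | $k-1$ | $j^*-1$ | 8 |
| 3 | $a,b_1,b_2$ | none | $k$ | $j^*$ | 0 |

Lemma 5.3(b) applies to every witness. We will use the congruence
$$\theta'\equiv\theta+4\Delta a+\Delta b+4\Delta y\pmod{10}.\tag{5}$$

**Lemma 5.5.** *A witness $S$ is not dominated by any packing with the same switches.*

*Proof.* Suppose $T$ is such a packing. Lemma 5.3(b) and (5) give $\theta'=\theta$, so $j(T)=j(S)$. By (3), $x(T)<x(S)+B$. Since $S$ has all light units, the block profit of $T$ exceeds that of $S$ by less than $1/2$.

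We claim that the filler parts of $S$ and $T$ have equal weight and equal profit. For type 3, $x(T)<B$ means that both are empty.

For types 1 and 2, the filler items missing from $T$ weigh more than $F-B$, hence at least $F$ by Lemma 5.1(b). If they weigh at least $F+1$, Lemma 5.2(a) bounds the filler profit of $T$ by
$$\ell-F-1+\frac{F+1}{4F}\le\ell-F-\frac12.$$
This would give $p(T)<p(S)$. So the missing items weigh exactly $F$. They are then all fine, which proves the claim.

It follows that $T$ has all light units, because losing one costs $1$ in the term $e'$ of (3) and the core recovers less than $1/2$. Let $T$ have core set $K'$ and $v$ heavy units. Comparing profits gives $d(K')\ge d(K)$. Comparing weights gives $d(K')+v(m+1)\le d(K)$. Thus $T$ and $S$ have the same weight and profit, a contradiction. ∎

**Lemma 5.6.** *Let $T$ dominate a witness $S$.*

(a) *If $S$ has type 1, then $T=\{a,b_1,b_2\}$.*

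(b) *If $S$ has type 2, then $T$ contains all blocks and does not contain $a$.*

(c) *If $S$ has type 3, then $y\in T$.*

*Proof.* By Lemma 5.3(b), $\theta'$ is the residue in (5), this residue is not $9$, and $G\ge0$. For types 1 and 2, the pairs $(\theta',G)$ are as follows. A dash marks residue $9$.

| $(\Delta a,\Delta y)$ | $\Delta b=0$ | $\Delta b=1$ | $\Delta b=2$ |
|---|---|---|---|
| $(0,0)$ | $(8,0)$ | – | $(0,2)$ |
| $(0,1)$ | $(2,-7)$ | $(3,-2)$ | $(4,3)$ |
| $(-1,0)$ | $(4,1)$ | $(5,-2)$ | $(6,-5)$ |
| $(-1,1)$ | $(8,-30)$ | – | $(0,-28)$ |

Lemma 5.5 excludes the top left entry. Two possibilities remain.

- *$T$ contains $a,b_1,b_2$.* By (2), these three items weigh $w(a)+j^*A+\ell-F$. This exceeds the weight of a type 2 witness, so $S$ has type 1. By (3), $w(S)$ exceeds this number by less than $B$. No further item fits, and $T=\{a,b_1,b_2\}$.
- *$T$ contains no switch, and $\theta'=4$.* The definition of $\theta'$ gives $\Delta j=g$. Since $j^*+g=N+1$, the witness has type 2 and $j(T)=N$.

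This proves (a) and (b). For type 3 with $y\notin T$, the pairs are:

| $\Delta a$ | $\Delta b=0$ | $\Delta b=-1$ | $\Delta b=-2$ |
|---|---|---|---|
| $0$ | $(0,0)$ | – | $(8,-2)$ |
| $-1$ | $(6,-7)$ | $(5,-4)$ | $(4,-1)$ |

Only the top left entry has $G\ge0$, and Lemma 5.5 excludes it. ∎

### 5.5 Proofs of Theorems 3.2 and 3.4

*Proof of Theorem 3.2.* Lemma 5.4 gives $|P(\mathbb I)|\le n^6$ for large $n$.

Fix an item $i$. Call a witness $S$ *useful* if, for every $T$ dominating $S$, exactly one of $S$ and $T$ contains $i$. If $S$ is useful, then $S\setminus\{i\}$ is Pareto-optimal in $\mathbb I\setminus\{i\}$. Indeed, if $T'\subseteq\mathbb I\setminus\{i\}$ dominated it, then $T'\cup(S\cap\{i\})$ would dominate $S$ and agree with $S$ on $i$.

Lemma 5.6 supplies useful witnesses for every item.

| Item $i$ | Useful witnesses |
|---|---|
| a filler item | type 1 with $i\in Z$, which is possible by Lemma 5.1(c) |
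| a core item | type 1 with $i\in K$ |
| $b_1$, $b_2$, or an item of the light counter | type 1 |
| $a$, or an item of the heavy counter | type 2 |
| $y$ | type 3 |

In each row, fix everything except $K$. At least $\binom{m-1}{k-1}$ choices of $K$ remain. They give distinct weights, because the numbers $d(K)$ are distinct. Hence
$$|P(\mathbb I\setminus\{i\})|\ge\binom{m-1}{k-1}=\Omega\Bigl(\frac{2^m}{\sqrt m}\Bigr)=\Omega\Bigl(\frac{2^n}{n^{10.75}}\Bigr),$$
which is at least $2^{n-1}/n^{11}$ for large $n$.

Given $J\subsetneq\mathbb I$, pick $i\notin J$. Applying (1) repeatedly gives
$$|P(J)|\ge\frac{|P(\mathbb I\setminus\{i\})|}{2^{\,n-1-|J|}}\ge\frac{2^{|J|}}{n^{11}}.\qquad∎$$

*Proof of Theorem 3.4.* Replace $d_i$ by $i$ for all $i\le m-r$. The inequalities $1\le d_{i+1}-d_i<2$ and the bounds (3) still hold. Distinctness of the numbers $d(K)$ was used only to count witnesses, so Lemmas 5.1–5.6 remain valid.

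The fractional part of $d(K)$ now determines which of the last $r$ indices lie in $K$. Each value is thus shared by at most $2^{m-r}$ sets $K$, and deleting any item leaves $\Omega(2^r/\sqrt m)$ Pareto points.

Multiplying all weights by $2^{r+3}$ makes them integers, of total $W=\Theta(2^rmA)=\Theta(2^rn^5\log^5n)$. For large $n$, the number of Pareto points after any deletion is therefore at least $W/n^6$. ∎
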